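\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\E{\mathrm{E}}
\def\Pr{\mathrm{P}}
\def\s{\mathbf{s}}
\def\Z{\mathbf{Z}}
\def\cS{\mathcal{S}}
\def\cR{\mathcal{R}}
\def\cE{\mathcal{E}}
\def\tO{\widetilde{O}}
\def\one{\mathbf{1}}

\title{The power envelope of L-tests against weak Gaussian correlations when $p=o(n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
L-tests of mutual independence are built from the sums $T_k$ of the $k$ largest squared sample correlations. We determine the largest power that any choice or combination of these sums can have. Suppose that the data are Gaussian, that $p\to\infty$ with $p=o(n)$, and that the population correlations satisfy $(n-1)\rho_{ij}^2\le c\log p$ for some $c<1$. Then no level-$\alpha$ test that is a function of the $T_k$ has power above $\Phi(\sqrt V-z_\alpha)+o(1)$. Here $V$ is an explicit function of the sizes of the correlations and does not depend on their positions. The bound holds at each individual alternative, and it is attained when $V$ has a finite limit. It shows that Schott's test cannot be improved by adapting over $k$ when all correlations are $o(n^{-1/2})$, and that some detectable block alternatives escape every L-test. A counterexample shows that the condition $p=o(n)$ is necessary for the bound to hold at all of these alternatives.
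\end{abstract}

\section{Introduction}

Many procedures test the mutual independence of $p$ variables from their $p^*=p(p-1)/2$ sample correlations. Sum-type tests \cite{Schott} are aimed at many small correlations, max-type tests \cite{Jiang} at a few large ones, and adaptive tests combine the two \cite{Feng}. Zhao and Ma \cite{ZM} place these in one family. They consider the sum $T_k$ of the $k$ largest squared sample correlations, obtain its null limits for fixed $k$ and for $k$ proportional to $p^*$, and combine several values of $k$ by the Cauchy method. The construction originates in mean testing \cite{MFW} and has since been used in regression and change-point problems \cite{ZSM,YZF}. The evidence on power in \cite{ZM} comes from simulation. It leaves open how much could be gained from other values of $k$, other weights or another rule of combination.

Existing lower bounds do not answer this question. Minimax results for dense and sparse covariance alternatives \cite{CM,CQZ} show that some member of a class is hard to detect. They do not apply to a given matrix, whose structure may make detection easy. Power envelopes are known for tests based on eigenvalues under spiked alternatives \cite{OMH}, where an invariance of the model yields the likelihood ratio. Rearranging the entries of a sample correlation matrix is not such an invariance. One could instead replace the entries by independent normal variables, but even under the null this approximation of a Wishart matrix holds in total variation only when $p=o(n^{1/3})$ \cite{JL,BDER}.

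This paper answers the question for Gaussian data with $p=o(n)$ and correlations below a specified multiple of $\sqrt{\log p/n}$. First, we show that under local alternatives of arbitrary pattern, the ordered squared sample correlations are close in total variation to the order statistics of independent variables. Second, we deduce the exact asymptotic power envelope of all tests based on the $T_k$. Third, we show that both conclusions fail when $p/n$ stays away from zero.

The proof uses several ideas from earlier work. Revealing one variable at a time and bounding a second moment is the method of \cite{BG,BBH}. Extracting a common component from independent variables before shuffling them is the blanket argument of \cite{BBGN}. Orthogonal expansions of shuffled product measures are developed in \cite{HN}, and the product formula in Lemma \ref{aux}(i) is familiar from the broken sample problem \cite{BH,JWX}. The final likelihood calculation is the classical one for sparse normal mixtures \cite{Ingster,DJ}.

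Section 2 states the results and Section 3 applies them to particular alternatives. Section 4 discusses what remains open. The proofs are in Section 5.

\section{L-tests}

We observe $n$ independent Gaussian vectors in $\mathbb R^p$ with positive definite correlation matrix $\Sigma=(\rho_{ij})$, and we test $H_0:\Sigma=I_p$. Let $T_k$ be the sum of the $k$ largest of the numbers $n\hat\rho_{ij}^2$, $i<j$, where $\hat\rho_{ij}$ is the Pearson correlation.

By an \emph{L-test} we mean any measurable function $\varphi(T_1,\ldots,T_{p^*})$ with values in $[0,1]$. It may be designed with knowledge of the alternative. The class contains the sum, max and max-sum tests, and every combination of the $T_k$ with $p$-values computed from their exact or limiting null laws. Permutation $p$-values also depend on the empirical distribution of each variable. A permutation test is therefore covered only when it agrees with a member of this class with probability tending to one.

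Write $d=n-1$, index the pairs $i<j$ by $e$, and put $\mu_e=\sqrt d\,\rho_e$. Define
\begin{equation}\label{V}
V=\frac1{p^*}\sum_{e,e'}\{\cosh(\mu_e\mu_{e'})-1\}
=\frac1{p^*}\sum_{k\ge1}\frac{1}{(2k)!}\Big(\sum_e\mu_e^{2k}\Big)^2 .
\end{equation}
Let $Z$ and $Z_e$ be independent standard normal variables, and let $Q$ be the law of $|Z|$. The density of $|Z+\mu|$ with respect to $Q$ is $\ell_\mu(z)=\exp(-\mu^2/2)\cosh(\mu z)$. Set
\[
g=\frac1{p^*}\sum_e(\ell_{\mu_e}-1).
\]
All limits are taken as $\min(n,p)\to\infty$, and $\Sigma$ may vary with $n$ and $p$. We fix $\alpha\in(0,1)$ and write $z_\alpha=\Phi^{-1}(1-\alpha)$.

\subsection{Reduction to independent observations}

Our first result shows that ordering removes both the dependence among the sample correlations and the pattern of the signal.

\begin{theorem}\label{equiv}
Suppose that $p=o(n)$, $\max_e\mu_e^2\le\log p$ and $V=O(1)$. Then the total variation distances between the vectors of order statistics of the following three samples tend to zero:

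\noindent(i) the $p^*$ variables $\sqrt d\,|\hat\rho_e|$;

\noindent(ii) the $p^*$ independent variables $|Z_e+\mu_e|$;

\noindent(iii) $p^*$ i.i.d.\ variables with density $1+g$ with respect to $Q$.
\end{theorem}

\subsection{The power envelope}

\begin{theorem}\label{envelope}
Suppose that $p=o(n)$ and $\max_e\mu_e^2\le c\log p$ for a constant $c<1$.

\noindent(i) Every sequence of L-tests with $\limsup\E_{H_0}\varphi\le\alpha$ satisfies
\begin{equation}\label{bound}
\E_\Sigma\varphi\le\Phi(\sqrt V-z_\alpha)+o(1).
\end{equation}

\noindent(ii) If $V\to v\in(0,\infty)$, the L-test that rejects when $\sum_e g(\sqrt d\,|\hat\rho_e|)>z_\alpha\sqrt V$ has limiting size $\alpha$ and limiting power $\Phi(\sqrt v-z_\alpha)$.
\end{theorem}

When $V\to0$, the bound is attained by the constant test $\varphi=\alpha$. For example, suppose that at most $(p^*)^{1-\beta}$ correlations are nonzero, with $1/2<\beta\le3/4$, and that $\mu_e^2\le2r\log p^*$ with $r<\beta-1/2$. Then $V\to0$. For L-tests, this part of the detection boundary of \cite{Ingster,DJ} is thus a lower bound for every placement of the correlations.

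\subsection{The range of the dimension}

\begin{theorem}\label{sharp}
Suppose that $\liminf p/n>0$. There are positive definite correlation matrices with $\max_e|\mu_e|\to0$ and $V=O(n^2/p^2)$, and there are L-tests, such that $\E_{H_0}\varphi\to0$ and $\E_\Sigma\varphi\to1$.
\end{theorem}

By passing to subsequences, we see that \eqref{bound} holds for all alternatives and tests in Theorem \ref{envelope} if and only if $p=o(n)$. The same is true of Theorem \ref{equiv}.

\section{Examples}

We first consider correlations of order at most $n^{-1/2}$. By the test $T_k$ we mean the test that rejects when $T_k$ exceeds its null $(1-\alpha)$-quantile. Thus $T_{p^*}$ is Schott's test. Let $v_\gamma$ be the $(1-\gamma)$-quantile of $\chi_1^2$.

\begin{corollary}\label{dense}
Suppose that $p=o(n)$, $\max_e|\mu_e|=O(1)$ and $p^{-1}\sum_e\mu_e^2\to\Delta\in(0,\infty)$.

\noindent(i) Schott's test has limiting power $\Phi(\Delta-z_\alpha)$.

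\noindent(ii) If $\max_e|\mu_e|\to0$, no L-test of asymptotic level $\alpha$ has larger limiting power. In this case, for fixed $\gamma\in(0,1)$, the test $T_{\lceil\gamma p^*\rceil}$ has limiting power $\Phi(r_\gamma\Delta-z_\alpha)$, where $r_\gamma=\mathrm{corr}\{(Z^2-v_\gamma)_+,Z^2\}<1$.

\noindent(iii) If $k=o(p^*)$, every test based on $T_1,\ldots,T_k$ satisfies $\E_\Sigma\varphi-\E_{H_0}\varphi\to0$.
\end{corollary}

It is suggested in \cite{MFW,ZM} that the best $k$ is the number of nonzero signals. This is not so when that number is of order $p$ and the nonzero correlations are of order $n^{-1/2}$. By (iii) the suggested test then has trivial power, while by (i) Schott's test does not.

The next example measures what is lost by discarding the labels of the correlations.

\begin{corollary}\label{block}
Suppose that $p=o(n)$. Let $\lfloor\sqrt p\rfloor$ of the variables have common correlation $\rho>0$, and let all other correlations vanish. If
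\[
\frac{\log p}{\sqrt p}\ll n\rho^2\ll1,
\]
then every L-test of asymptotic level $\alpha$ has power at most $\alpha+o(1)$. However, there is a test, not depending on the location of the block, whose size tends to zero and whose power tends to one.
\end{corollary}

The second test is the sparse eigenvalue test of \cite{BR}, which scans all blocks. We make no claim about its computational cost.

\section{Conclusion}

For Gaussian data with $p=o(n)$ and weak correlations, the single number $V$ limits what any L-test can achieve. To exceed the envelope, a test has to use information beyond the ordered squared correlations, such as their signs or positions. Our results do not cover non-Gaussian data or correlations above the level in Theorem \ref{envelope}. The matrices in Theorem \ref{sharp} are nearly singular, and the tests used there require very precise arithmetic. It remains open whether \eqref{bound} extends to well-conditioned matrices when $p/n$ tends to a limit in $(0,1)$, or to rounded correlations when $p$ exceeds $n$.

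\section{Appendix}

Except in Section \ref{psharp}, we assume $\varepsilon:=\sqrt{p/d}\to0$. Estimates hold for all large $p$, uniformly in the indices involved. The letter $C$ denotes a constant that may depend on the bound for $V$, and $\tO$ hides a fixed power of $\log p$. We write $\phi$ for the standard normal density in any dimension. Norms $\|\cdot\|_r$ of functions refer to this density, and $\|\cdot\|=\|\cdot\|_2$.

\subsection{Technical tools}

If a measure on $\mathbb R^j$ has Lebesgue density $f$, its \emph{folded density} is the average of $f/\phi$ over all sign changes of the coordinates. This is the density of the vector of absolute values with respect to $Q^j$. Folding is an orthogonal projection in $L^2$.

Let $H_k$ be the monic Hermite polynomials, and put $\Lambda_\mu(z)=\exp(\mu z-\mu^2/2)$. We have $\ell_\mu=\sum_k\mu^{2k}H_{2k}/(2k)!$ and $\langle\Lambda_\mu,\Lambda_m\rangle=\exp(\mu m)$. Hence $\langle\ell_\mu,\ell_m\rangle=\cosh(\mu m)$ and $V=p^*\|g\|^2$. Differentiating the first of these identities in $\mu^2$, and the second in $\mu$ and $m$, gives
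\begin{equation}\label{herm}
\|\ell_m-\ell_\mu\|\le|m^2-\mu^2|\,e^{\max(m^2,\mu^2)/2},\qquad
\|\partial_m^k\ell_m\|^2\le\|\partial_m^k\Lambda_m\|^2\le k!\,(1+m^2)^ke^{m^2}.
\end{equation}

For $f\in L^2(Q^j)$, let $f=\sum_If_I$ be the Hoeffding decomposition. Let $f^J=\sum_{I\subset J}f_I$ be the conditional expectation of $f$ given the coordinates in $J$. Regard each $f_I$ with $|I|=l$ as an element of $L^2(Q^l)$, and let $F_l$ be the symmetrization of their sum. Finally, regard $f$ as a function of $j+M$ variables, and let $\cS_Mf$ be its average over all permutations of them.

\begin{lemma}\label{hide}
For $M\ge1$,
\[
\|\cS_Mf\|\le|F_0|+M^{-1/2}\|F_1\|+2M^{-1}\|F_2\|+\cR_M(f),
\]
where $\cR_M$ is a seminorm with the following two bounds.

\noindent(i) $\cR_M(f)\le(j/M)^{3/2}\|\cS_0f\|$.

\noindent(ii) Let $w_1,\ldots,w_j\ge1$ and $0<\theta\le1$, and suppose that $\kappa:=\sum_iw_i/(\theta M)\le1$. Let $J$ contain each $i$ independently with probability $\theta/w_i$. Then $\cR_M(f)^2\le\kappa^3\,\E_J\|f^J\|^2$.
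\end{lemma}

\begin{proof}
By orthogonality, $\|\cS_Mf\|^2=\sum_{l\le j}\binom{j+M}{l}^{-1}\|F_l\|^2$. Let $\cR_M(f)^2$ be the part of this sum with $l\ge3$. Then (i) follows from $\binom jl/\binom{j+M}l\le\{j/(j+M)\}^l$. For (ii), put $w_I=\prod_{i\in I}w_i$. The Cauchy--Schwarz inequality gives
\[
\|F_l\|^2\le\frac{(\sum_iw_i)^l}{l!}\sum_{|I|=l}\frac{\|f_I\|^2}{w_I}.
\]
Since $\binom{j+M}l\ge M^l/l!$, we get $\cR_M(f)^2\le\kappa^3\sum_I\theta^{|I|}w_I^{-1}\|f_I\|^2$. The last sum equals $\E_J\|f^J\|^2$.
\end{proof}

\begin{lemma}\label{aux}
Let $j\le p$, let $\Z$ be a $d\times j$ matrix of independent standard normal variables, and let $\s$ be independent of $\Z$ and uniform on $\mathbb S^{d-1}$. For $\mu\in\mathbb R^j$, let $\Pi_\mu$ be the conditional law of $\mu+\Z^\top\s$ given $\Z$, and let $K_\mu$ be its folded density. Then

\noindent(i) $\E\|\cS_0K_0-1\|^2\le C/d$;

\noindent(ii) uniformly in $\mu$ and $J\subset\{1,\ldots,j\}$,
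\[
\E\big\|K_\mu^J\,\one(|z_J|^2\le2p)\big\|^2\le\{1+o(1)\}\prod_{i\in J}e^{3\sqrt\varepsilon\mu_i^2}\cosh(\mu_i^2).
\]
\end{lemma}

\begin{proof}
Let $\s'$ be an independent copy of $\s$. The variable $t=\s^\top\s'$ has density $c_d(1-t^2)^{(d-3)/2}$, where $c_d\sim\sqrt{d/(2\pi)}$. Given $t$, the pairs $((\Z^\top\s)_i,(\Z^\top\s')_i)$ are independent and standard bivariate normal with correlation $t$. Denote their density by $\phi_t$.

(i) Expand $K_0$ in the normalized products $\prod_iH_{2k_i}$. The product of two distinct coefficients has expectation zero, and the square of a coefficient has expectation $\E t^{2\sum_ik_i}$. Symmetrization leaves one term for each multiset $\{k_1,\ldots,k_j\}$, so
\[
\E\|\cS_0K_0\|^2=\E\prod_{k=1}^j(1-t^{2k})^{-1}.
\]
The product is at most $1+Ct^2$ if $t^2\le1/2$, and at most $(1-t^2)^{-j}$ otherwise. Since $\E t^2=1/d$ and $j=o(d)$, the expectation is at most $1+C/d$.

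(ii) Let $f_\Z$ be the conditional density of $(\Z^\top\s)_J$, which is continuous. Then
\[
\E\{f_\Z(z)f_\Z(z')\}\le\E\prod_{i\in J}\phi_t(z_i,z_i')\qquad\text{for all }z,z'.
\]
Indeed, equality holds almost everywhere, the left side is lower semicontinuous by Fatou's lemma, and the right side is continuous by dominated convergence. The quantity in (ii) is therefore at most
\[
\E\int_{|z_J|^2\le2p}\ \prod_{i\in J}\frac{\phi_t(z_i-\mu_i,z_i-\mu_i)+\phi_t(z_i-\mu_i,-z_i-\mu_i)}{2\phi(z_i)}\,dz_J .
\]
On the domain of integration, $1/\phi(z_J)\le e^{Cp}$. Thus the integral is at most $e^{Cp}(1-t^2)^{-j/2}$, and the event $t^2>\varepsilon$ contributes at most $C\sqrt d\exp(Cp-\sqrt{pd}/4)=o(1)$. If $t^2\le\varepsilon$, we integrate over the whole space. The $i$th factor then gives
\[
\frac{e^{\mu_i^2/(1-t)}}{2(1-t)}+\frac{e^{-\mu_i^2/(1+t)}}{2(1+t)}
\le\frac{e^{2|t|\mu_i^2}\{\cosh(\mu_i^2)+t\sinh(\mu_i^2)\}}{1-t^2}
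\le\frac{e^{3|t|\mu_i^2}\cosh(\mu_i^2)}{1-t^2}.
\]
Finally, $\E(1-t^2)^{-j}=c_d/c_{d-2j}\to1$.
\end{proof}

\subsection{Proof of Theorem \ref{equiv}}

We use the standard representation $\hat\rho_{ij}=\s_i^\top\s_j$ with $\s_i=Y_i/|Y_i|$, where the $d\times p$ matrix $(Y_1,\ldots,Y_p)$ has independent $N(0,\Sigma)$ rows. Steps 1--6 compare samples (i) and (ii), and Step 7 compares (ii) and (iii).

\medskip\noindent\textit{Step 1. Ordering the variables.}
Put $w_e=\exp(\mu_e^2/2)\le\sqrt p$. By \eqref{V} and $\sqrt{(2k)!}\le2^kk!$, each number $\sum_e\mu_e^{2k}/(2^kk!)$ with $k\ge1$ is at most $Cp$. For $k\ge\log p$, these numbers decrease by a factor of at least two at each step. Hence
\begin{equation}\label{total}
\sum_e\mu_e^2\le Cp,\qquad\sum_e(w_e-1)\le Cp\log p,\qquad\|\Sigma-I\|_F\le C\varepsilon .
\end{equation}
Give the pair $e$ the weight $\mu_e^2+(w_e-1)/\log p$. Label the variables from $p$ down to $1$, each time choosing one of least weighted degree among those that remain. Define $\nu_j=\sum_{i\le j}\mu_{i,j+1}^2$ and $\omega_j=\sum_{i\le j}(w_{i,j+1}-1)$, so that $\nu_j\le2\omega_j$. Then
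\begin{equation}\label{rows}
j\nu_j\le Cp,\qquad j\omega_j\le Cp\log p,\qquad\nu_j^2\le Cp\log p,\qquad\omega_j=\tO(p^{3/4}).
\end{equation}
The last two bounds follow from the first two together with $\nu_j\le j\log p$ and $\omega_j\le j\sqrt p$.

Put $M_j=\lceil p(p-j)/4\rceil$ for $1\le j<p$. Using \eqref{total} for $j\le p/2$ and \eqref{rows} for $j>p/2$, we obtain
\begin{equation}\label{sums}
\sum_j\frac{1+\nu_j}{\sqrt{M_j}}\le C,\qquad
\sum_j\frac{1+\omega_j}{\sqrt{M_j}}=\tO(1),\qquad
\sum_j\frac{1+\omega_j}{M_j}=\tO(p^{-1}).
\end{equation}

\medskip\noindent\textit{Step 2. Replacing one variable at a time.}
Let $\mathcal H_j$ be the ordered sample that uses $\sqrt d\,|\hat\rho_e|$ for the pairs within $\{1,\ldots,j\}$ and $|Z_e+\mu_e|$ for all other pairs, with the $Z_e$ independent of the data. Let $D_j$ be the total variation distance between $\mathcal H_j$ and $\mathcal H_{j+1}$. We must show that $\sum_jD_j\to0$.

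Fix $j$, and omit it from $\nu_j$, $\omega_j$ and $M_j$. Write $\mu=(\mu_{i,j+1})_{i\le j}$ and $w_i=w_{i,j+1}$. Let $Y=(Y_1,\ldots,Y_j)$, $S=(\s_1,\ldots,\s_j)$ and $G=S^\top S$, and let $\Sigma_j$ be the leading $j\times j$ block of $\Sigma$. Given $Y$, Gaussian regression shows that $\s_{j+1}=(\eta+\zeta)/|\eta+\zeta|$, where $\zeta\sim N(0,I_d)$ and
\[
\eta=\frac{Y\Sigma_j^{-1}\mu}{\sigma\sqrt d},\qquad\sigma^2=1-\frac{\mu^\top\Sigma_j^{-1}\mu}{d}=1-O(\nu/d).
\]
Put $m=S^\top\eta$, $\Z=Y\Sigma_j^{-1/2}$ and $G_0=\Z^\top\Z/d$. There is an event $\cE$, determined by $Y$ and of probability at least $1-Cp^{-2}$, on which
\begin{equation}\label{good}
\begin{gathered}
\|G_0-I\|_{\rm op}+\|G-G_0\|_F\le C\varepsilon,\qquad\max_{i\ne i'}|G_{ii'}|=\tO(p^{-1/2}),\\
|\eta|^2+|m|^2\le C\nu,\qquad|m-\mu|\le C\varepsilon,\qquad\max_i|m_i-\mu_i|\le p^{-1/5}.
\end{gathered}
\end{equation}
To see this, let $\hat\Sigma=\Sigma_j^{1/2}G_0\Sigma_j^{1/2}$ and $\Gamma=\mathrm{diag}(\hat\Sigma)^{-1/2}$. Then $G=\Gamma\hat\Sigma\Gamma$ and $m=\sigma^{-1}\Gamma\hat\Sigma\Sigma_j^{-1}\mu$. The usual bound for Gaussian singular values and Bernstein's inequality give, with the required probability,
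\[
\|G_0-I\|_{\rm op}^2\le C\frac{j+\log p}{d},\qquad
\max_{i,i'}(\hat\Sigma-\Sigma_j)_{ii'}^2\le C\frac{\log p}{d},\qquad
\max_i(\hat\Sigma\Sigma_j^{-1}\mu-\mu)_i^2\le C\frac{\nu\log p}{d}.
\]
A sixth-moment bound for a sum of independent variables gives $\sum_i\{(G_0)_{ii}-1\}^2\le C\varepsilon^2$ with the same probability. By \eqref{total}, $\|\hat\Sigma-G_0\|_F\le C\varepsilon$, and so $\|\Gamma-I\|_F\le C\varepsilon$. Together with \eqref{rows}, these bounds imply \eqref{good}. Note that $e^{m_i^2/2}\le2w_i$ on $\cE$.

The sum $\sum_{i<i'}(G_0)_{ii'}^2$ has mean $\binom j2/d$ and variance $O(p^2/d^2+p^3/d^3)$. On $\cE$ it differs from $\sum_{i<i'}G_{ii'}^2$ by at most $C\sqrt p$, because $\|G_0-I\|_F\le\sqrt p$. Therefore
\begin{equation}\label{cancel}
\E\Big\{\Big|\sum_{i<i'}(G_{ii'}^2-d^{-1})\Big|;\cE\Big\}\le C\sqrt p.
\end{equation}

Let $P$ be the conditional law of $z=\sqrt d\,S^\top\s_{j+1}$ given $Y$. Let $L$ be its folded density, and put $L'(z)=\prod_i\ell_{\mu_i}(z_i)$. Conditioning on $Y$ gives
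\begin{equation}\label{plain}
D_j\le Cp^{-2}+\E(\|L-L'\|_1;\cE).
\end{equation}
For most $j$ we can do better. The samples $\mathcal H_j$ and $\mathcal H_{j+1}$ share at least $p(p-j-1)/2$ independent variables $|Z_e+\mu_e|$. Since $\ell_{\mu_e}\ge\exp(-\mu_e^2/2)$, each can be drawn from $Q$ with probability $\exp(-\mu_e^2/2)$ and from another law otherwise. By \eqref{total} and a Chernoff bound, at most $Cp$ of them are drawn from another law, except with probability $e^{-p}$. Thus at least $M$ are drawn from $Q$ if $p-j\ge k_0$, where $k_0$ is any sufficiently large constant. Conditioning on these choices, and on all the shared variables except $M$ drawn from $Q$, yields
\begin{equation}\label{blanket}
D_j\le Cp^{-2}+\E\{\|\cS_M(L-L')\|_1;\cE\},\qquad j\le p-k_0 .
\end{equation}
In Steps 3--6 we work on $\cE$.

\medskip\noindent\textit{Step 3. Comparison with the laws in Lemma \ref{aux}.}
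For $I\subset\{1,\ldots,j\}$ with $|I|=l$, put $u=G_I^{-1/2}z_I$, $b=G_I^{-1/2}m_I$ and $q=|u|^2$. Let $R$ be the distance from $\eta+\zeta$ to the span of $\{\s_i:i\in I\}$, and let $\lambda=|\eta+\zeta|/\sqrt d=R/\sqrt{d-q}$. Then $\lambda u\sim N(b,I_l)$, independently of the noncentral chi-squared variable $R^2\sim\chi^2_{d-l}(|\eta|^2-|b|^2)$. By a change of variables, the conditional density of $z_I$ given $R$, divided by the density $\psi_I$ of $N(m_I,G_I)$, is
\begin{equation}\label{density}
\frac d{d-q}\,\lambda^l\exp\Big\{-\frac q2(\lambda^2-1)+(\lambda-1)b^\top u\Big\},\qquad q<d.
\end{equation}

Let $1\le x\le40\log p$, and take $I=\{1,\ldots,j\}$. We make three comparisons.

First, except with probability $Ce^{-x}$ over $\zeta$,
\[
|\lambda^2-1|\le C(\sqrt{dx}+\nu)/d,\qquad|q-j|+|b^\top u|\le C(\sqrt{px}+\nu).
\]
Since $\lambda^j\le\exp\{j(\lambda^2-1)/2\}$, the logarithm of \eqref{density} is then at most $C\varepsilon(x+\nu^2/p)$.

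Second, let $m'\in\mathbb R^j$. By \eqref{good} and the tail bound for Gaussian quadratic forms, the log likelihood ratio of $N(m,G)$ to $N(m',G_0)$ is at most $C(\varepsilon x+|m-m'|\sqrt x+|m-m'|^2)$, except with probability $Ce^{-x}$ under $N(m,G)$.

Third, the density of $\Pi_{m'}$ relative to $N(m',G_0)$ is the expectation of \eqref{density} with $l=j$, $b=0$ and $R^2\sim\chi^2_{d-j}$, where now $q=|G_0^{-1/2}(z-m')|^2$. Put $\delta=(q-j)/(d-q)$. By Jensen's inequality and $\E\log\chi_k^2\ge\log k-2/k$, for $q\le2p$ the logarithm of this density is at least
\[
\frac j2\log(1+\delta)-\frac{q\delta}2-\frac j{d-j}\ge-C\,\frac{(q-j)^2+p}{d}.
\]
This is at least $-C\varepsilon x$, except with probability $Ce^{-x}$ under $N(m',G_0)$.

Combine the three comparisons, first with $m'=\mu$ and then with $m'=0$. For every Borel set $A$,
\begin{align}
P(A)&\le e^{C\varepsilon(x+\nu^2/p)}\{\Pi_\mu(A)+Ce^{-x}\},\label{dom1}\\
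P(A)&\le Ce^{x/400}\{\Pi_0(A)+e^{-x}\}\qquad\text{if }j\ge p/2.\label{dom2}
\end{align}
In \eqref{dom2} we used that $\nu\le C$ for $j\ge p/2$.

We now take $x=40\log p$ and truncate. Let $\widetilde P$ be the restriction to $\{|z|^2\le2p,\ \max_i|z_i|\le\log p\}$ of the measure
\[
\min(P,p^{C\varepsilon}\Pi_\mu)\quad\text{if }j\le p-\sqrt p,\qquad\qquad
\min(P,Cp^{1/10}\Pi_0)\quad\text{if }j>p-\sqrt p.
\]
By \eqref{dom1}, \eqref{dom2}, the bounds on $q$ and $\lambda$, and $\lambda z_i\sim N(m_i,1)$, the mass of $\widetilde P$ is at least $1-p^{-30}$. Let $\widetilde L$ be its folded density. We may replace $L$ by $\widetilde L$ in \eqref{blanket} and apply Lemma \ref{hide} to $f=\widetilde L-L'$. For this function $|F_0|\le p^{-30}$.

\medskip\noindent\textit{Step 4. The terms of orders one and two.}
Let $l=|I|\le2$ and $\max_{i\in I}|z_i|\le\log p$. For fixed $z_I$, the variable $\xi=R^2/(d-q)-1$ satisfies
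\[
\E\xi=\frac{|\eta|^2-|b|^2+q-l}{d-q},\qquad
\E\xi^2=\frac2d+\tO\Big(\frac{(1+\nu)^2}{p^2}\Big),\qquad\E|\xi|^3=\tO(p^{-3/2}).
\]
Regard \eqref{density}, without the factor $d/(d-q)$, as a function of $\xi=\lambda^2-1$. Its first two derivatives at zero are
\[
\frac{l-q+b^\top u}2\qquad\text{and}\qquad\frac{(l-q+b^\top u)^2}4-\frac l2-\frac{b^\top u}4 .
\]
Its third derivative is $\tO(1)$ for $|\xi|\le p^{-1/4}$. The complementary event has probability at most $2\exp(-\sqrt p/C)$ and is negligible, because the function is at most $\lambda^l\exp(C\log^2p)$. Also, $b^\top u$ and $|b|^2$ are $\tO(|m_I|)$, and $q=|z_I|^2+\tO(p^{-1/2})$. Taylor's formula therefore shows that the density of $z_I$ is $\psi_I\{1+A_l/d+\tO(\delta_I)\}$, where
\[
A_l=|z_I|^2-\frac l2-\frac{(|z_I|^2-l)^2}4-\frac{|\eta|^2(|z_I|^2-l)}2,\qquad
\delta_I=\frac{1+\nu}p\,(|m_I|+p^{-1/2}).
\]

For $I=\{i\}$ we have $\psi_I/\phi=\Lambda_{m_i}$. For $I=\{i,i'\}$, Mehler's formula gives
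\begin{equation}\label{mehler}
\frac{\psi_I}\phi=\sum_{k\ge0}\frac{G_{ii'}^k}{k!}\,\partial^k\Lambda_{m_i}\otimes\partial^k\Lambda_{m_{i'}},
\end{equation}
with derivatives taken in the mean. By \eqref{herm}, $\|\psi_I/\phi-1\|=\tO\{(|m_I|+p^{-1/2})w_I\}$ in both cases.

A Gaussian integral gives $\|\psi_I/\phi\|_4\le p^4$. By H\"older's inequality, the parts of $\psi_I/\phi$ and $A_l/d$ outside $\{\max_{i\in I}|z_i|\le\log p\}$ have norm $O(p^{-7})$. The same bound holds for the part of the marginal removed inside this set, by the inequality $\|h\|\le\|h\|_1^{1/3}\|h\|_4^{2/3}$. Consequently, if $\widetilde f_I$ is the density of the $I$-marginal of $\widetilde P$, then
\begin{equation}\label{expand}
\big\|\widetilde f_I/\phi-\psi_I/\phi-A_l/d\big\|=\tO(\delta_Iw_I).
\end{equation}
By \eqref{rows} and \eqref{good}, we have $\sum_iw_i=j+\omega\le2p$ and
\[
U:=\sum_i(|m_i|+p^{-1/2})w_i=\tO(\sqrt p+\omega)=\tO(p^{3/4}).
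\]

Consider $l=1$. The errors in \eqref{expand} sum to $\tO\{(1+\nu)p^{-1/4}\}$. Next, $j\|A_1\|/d\le Cj(1+\nu)/d\le C\varepsilon^2$. Finally, by \eqref{herm} and \eqref{good},
\[
\sum_i\|\ell_{m_i}-\ell_{\mu_i}\|\le2\sum_i\{1+(w_i-1)\}|m_i^2-\mu_i^2|\le C\varepsilon\sqrt\nu+\tO(p^{-1/5}\omega).
\]
Thus
\begin{equation}\label{F1}
\|F_1\|\le C\varepsilon(1+\nu)+\tO\{p^{-1/5}(1+\omega)\}.
\end{equation}

Consider $l=2$. We fold \eqref{mehler} and take its Hoeffding component of order two. Note that $\partial\ell_0=0$ and $\partial^2\ell_0=H_2$. By \eqref{herm}, the terms are bounded as follows.
\begin{itemize}
\item The term $k=0$ gives $(\ell_{m_i}-1)\otimes(\ell_{m_{i'}}-1)$. The norms of these functions sum to $\tO(\omega^2)$, as do those of the components of order two of $L'$.
\item The terms $k=1$ sum to $\tO(p^{-1/2}U^2)=\tO(\sqrt p+\omega^2)$.
\item The terms $k\ge2$ give $\frac12G_{ii'}^2H_2\otimes H_2$, with an error of norm $\tO(\delta_Iw_I)$.
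\end{itemize}
The errors of size $\delta_Iw_I$, including those in \eqref{expand}, sum to $\tO\{(1+\nu)U\}$. The component of order two of $A_2/d$ is $-(2d)^{-1}H_2\otimes H_2$. The main terms therefore add up to $\frac12\sum_{i<i'}(G_{ii'}^2-d^{-1})H_2\otimes H_2$, which is controlled by \eqref{cancel}. Hence
\begin{equation}\label{F2}
\E(\|F_2\|;\cE)=\tO\{p^{3/4}(1+\omega)\}.
\end{equation}
By \eqref{sums}, \eqref{F1} and \eqref{F2}, the terms of order at most two contribute at most $C\varepsilon+\tO(p^{-1/5})$ to $\sum_jD_j$.

\medskip\noindent\textit{Step 5. The terms of higher order.}
Suppose first that $j\le p-\sqrt p$. Apply Lemma \ref{hide}(ii) with $\theta=p^{-3\sqrt\varepsilon}/(1+\omega)$. By \eqref{rows}, the corresponding $\kappa$ satisfies $\kappa_j\le p^{o(1)}(p+\omega_j^2)/M_j$. By \eqref{rows} and \eqref{sums}, $\max_j\kappa_j\le p^{-1/2+o(1)}$ and $\sum_j\kappa_j\le p^{o(1)}$ over this range of $j$. Since
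\[
e^{3\sqrt\varepsilon\mu_i^2}\cosh(\mu_i^2)-1\le2p^{3\sqrt\varepsilon}(w_i^2-1),
\]
the average over $J$ of the product in Lemma \ref{aux}(ii) is at most $\exp\{4\omega/(1+\omega)\}\le e^4$. That product also bounds $\|(L')^J\|^2$. Moreover, $\widetilde L^J\le p^{C\varepsilon}K_\mu^J\one(|z_J|^2\le2p)$. Therefore
\[
\sum_{j\le p-\sqrt p}\E\{\cR_{M_j}(f);\cE\}\le Cp^{C\varepsilon}\sum_{j\le p-\sqrt p}\kappa_j^{3/2}\le p^{-1/4+o(1)}.
\]

Suppose next that $p-\sqrt p<j\le p-k_0$. Let $h=d\widetilde P/d\Pi_0$, so that $h\le B:=Cp^{1/10}$. By \eqref{dom2}, $\int(h-y)_+\,d\Pi_0\le C(1+y)^{-2}$ for $0\le y\le B$. Integrating in $y$ gives $\int h^2\,d\Pi_0\le C$. Put $\bar K=\cS_0K_0$, and let $\bar h$ be the conditional expectation of $h$ under $\Pi_0$ given the ordered absolute values. Then $\cS_0\widetilde L=\bar h\bar K$, and
\[
\|\cS_0\widetilde L\|^2=\int\bar h^2\bar K\,dQ^j+\int\bar h^2\bar K(\bar K-1)\,dQ^j\le C+B^2\|\bar K\|\,\|\bar K-1\|.
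\]
By Lemma \ref{aux}(i), the expectation of the right side is bounded. Also $\|L'\|^2\le e^\nu\le C$. Lemma \ref{hide}(i) now gives $\E\{\cR_{M_j}(f);\cE\}\le C(p-j)^{-3/2}$. These terms sum to at most $Ck_0^{-1/2}$, with $C$ independent of $k_0$.

\medskip\noindent\textit{Step 6. The last variables.}
Let $j>p-k_0$, so that $\nu\le C$. Taking $x=\min(\varepsilon^{-1/2},\log p)$ in \eqref{dom1} shows that $\|L-K_\mu\|_1\to0$. Write $\one_B=\one(|z|^2\le2p)$. Since $\E K_\mu=L'$,
\[
\E\|K_\mu\one_B-L'\|^2=\E\|K_\mu\one_B\|^2-\|L'\|^2+2\|L'(1-\one_B)\|^2 .
\]
The difference of the first two terms is at most $o(1)$, by Lemma \ref{aux}(ii) and $\|L'\|^2=\prod_i\cosh(\mu_i^2)\le C$. The third term tends to zero because $\|L'\|_4\le C$. Both $K_\mu$ and $L'$ are probability densities, so $\E\|K_\mu-L'\|_1\to0$. By \eqref{plain}, $D_j\to0$.

Altogether, $\limsup\sum_jD_j\le Ck_0^{-1/2}$. Letting $k_0\to\infty$ completes the comparison of (i) and (ii).

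\medskip\noindent\textit{Step 7. Passing to an i.i.d.\ sample.}
List the variables $|Z_e+\mu_e|$ in uniformly random order. Suppose that $r$ of them remain to be listed. Given the earlier labels and values, the density of the next variable is the average of the $r$ remaining functions $\ell_{\mu_e}$. By \eqref{total}, $1+g\ge1/2$. The variance formula for sampling without replacement then shows that the expected $\chi^2$ divergence of this average from $1+g$ is at most $2(rp^*)^{-1}\sum_e\|\ell_{\mu_e}-1\|^2$. Here
\[
\|\ell_{\mu_e}-1\|^2\le w_e^2-1\le2\sqrt p\,(w_e-1).
\]
By the chain rule, convexity and \eqref{total}, the Kullback--Leibler divergence of the list from sample (iii) is $\tO(p^{-1/2})\sum_{r\le p^*}r^{-1}=o(1)$. Pinsker's inequality completes the proof.\qed

\subsection{Proof of Theorem \ref{envelope}}

We may pass to a subsequence along which $V\to v\in[0,\infty]$. If $v=\infty$ there is nothing to prove. Otherwise we apply Theorem \ref{equiv} to $\Sigma$ and to $I_p$. This reduces the problem to testing the density $1$ against $1+g$ from i.i.d.\ observations $x_1,\ldots,x_{p^*}$.

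Choose $\delta>0$ with $c(2+\delta)<2$. By Gaussian hypercontractivity,
\[
\|\ell_{\mu_e}-1\|_{2+\delta}\le\|\ell_{\sqrt{1+\delta}\,\mu_e}-1\|=\sqrt2\sinh\{(1+\delta)\mu_e^2/2\}\le Cp^{c\delta/2}(w_e-1).
\]
It follows from \eqref{total} that
\[
p^*\|g\|_{2+\delta}^{2+\delta}=\tO\big(p^{-\delta+c\delta(2+\delta)/2}\big)\to0.
\]
This is Lyapunov's condition. Under the null, $\sum_ig(x_i)$ therefore converges in law to $N(0,v)$, while $\max_i|g(x_i)|\to0$ and $\sum_ig(x_i)^2\to v$ in probability. Hence the likelihood ratio $\mathcal L$ satisfies
\begin{equation}\label{lan}
\log\mathcal L=\sum_ig(x_i)-v/2+o_p(1).
\end{equation}
Its limit in law has mean one, so $\mathcal L$ is uniformly integrable. For every $y>0$, the power of a test is at most $y$ times its size plus $\E(\mathcal L-y)_+$, with the expectation taken under the null. Taking $y=\exp(z_\alpha\sqrt v-v/2)$ and passing to the limit proves (i). Part (ii) follows from \eqref{lan} and Le Cam's third lemma.\qed

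\subsection{Proof of Theorem \ref{sharp}}\label{psharp}

Let $r=\min(p,d)$. Give the first $r$ variables the common correlation $-(1-\delta)/(r-1)$, where $0<\delta<1$, and let all other correlations vanish. This matrix is positive definite. We have $\max_e\mu_e^2\le d/(r-1)^2\to0$ and $\sum_e\mu_e^2\le d$, so $V=O(n^2/p^2)$ by \eqref{V}.

Choose $\binom r2$ of the numbers $|\hat\rho_e|$, attach signs to them, and place them above the diagonal of a symmetric $r\times r$ matrix with unit diagonal. Let $D$ be the least absolute determinant over these finitely many choices. Then $D$ is a function of $T_1,\ldots,T_{p^*}$.

Under $H_0$, we have $D>0$ almost surely. Indeed, a graph of minimum degree at least $d$ has at least $\binom{d+1}2$ edges. So the vertices of any graph with $\binom r2$ edges can be ordered in such a way that each has at most $d-1$ earlier neighbors. The vectors $\s_i$ of these neighbors are almost surely linearly independent, and their inner products with a new uniform unit vector have a density. Thus any $\binom r2$ sample correlations have a joint density. Each determinant is a nonzero polynomial in them, and so is almost surely nonzero.

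For each $(n,p)$, choose $a>0$ with $\Pr_{H_0}(D\le a)\le1/n$. As $\delta\downarrow0$ with $(n,p)$ fixed, the sum of the first $r$ standardized variables tends to zero in probability. So does the determinant of their sample correlation matrix, which is an upper bound for $D$. We can therefore choose $\delta$ with $\Pr_\Sigma(D\le a)\ge1-1/n$. The test $\one(D\le a)$ has the required properties.\qed

\subsection{Proof of Corollaries \ref{dense} and \ref{block}}

\begin{proof}[Proof of Corollary \ref{dense}]
By \eqref{V}, $V$ is bounded. We may therefore work with the i.i.d.\ observations $x_i$ and use \eqref{lan} along subsequences. Since
\[
\sqrt{p^*}\,\langle g,H_2/\sqrt2\rangle=\frac{\sum_e\mu_e^2}{\sqrt{2p^*}}\to\Delta,
\]
Le Cam's third lemma gives (i).

If $\max_e|\mu_e|\to0$, then $\sqrt{p^*}\,g\to\Delta H_2/\sqrt2$ in $L^2$. Thus $V\to\Delta^2$, and Theorem \ref{envelope} gives the first claim of (ii). Let $k=\lceil\gamma p^*\rceil$. The sum of the $k$ largest $x_i^2$ is the minimum of the convex function $y\mapsto ky+\sum_i(x_i^2-y)_+$, attained at the $k$th largest value $\hat y$. Replacing $\hat y$ by $v_\gamma$ changes the function by at most
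\[
|\hat y-v_\gamma|\cdot\big|k-\#\{i:x_i^2>v_\gamma\}\big|=o_p(p)
\]
under the null. Le Cam's third lemma now gives the second claim.

For (iii), choose $y$ so that $\pi=\Pr(|Z|>y)$ satisfies $\pi\to0$ and $p^*\pi/k\to\infty$. The $\chi^2$ divergence between the two laws of $\max(x_i,y)$ is at most $2\sqrt\pi\,\|g\|_4^2$. This is $o(1/p^*)$, because $\|g\|_4\le C\sum_e\mu_e^2/p^*\le C/p$. Hence the total variation distance between the two censored samples tends to zero. With probability tending to one, the censored sample determines the $k$ largest observations.
\end{proof}

\begin{proof}[Proof of Corollary \ref{block}]
Let $r=\lfloor\sqrt p\rfloor$. Then $V=\binom r2^2\{\cosh(d\rho^2)-1\}/p^*\to0$, and Theorem \ref{envelope} gives the first claim. Let $W$ be the largest eigenvalue among all $r\times r$ principal submatrices of the sample correlation matrix. With probability tending to one, all $|Y_i|^2/d$ lie within $C\sqrt{\log p/d}$ of one. Under $H_0$, the Gaussian singular value bound and a union bound give $W\le1+C\sqrt{r\log p/d}$ with probability tending to one. Under the alternative, the sample variance of the sum of the variables in the block gives
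\[
W\ge\{1+(r-1)\rho\}\big(1-C\sqrt{\log p/d}\big)
\]
with probability tending to one. These bounds are separated, because $rd\rho^2/\log p\to\infty$.
\end{proof}

\end{document}
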